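# A Sharp Hölder Error Bound for the Pre-dual of Total Variation Denoising on a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fenchel pre-dual of the total variation denoising problem on the unit square is considered in function space. In general its solution set is not compact and contains no strictly feasible point. It is shown that, for every $L^2$ datum, a feasible vector field which reproduces the denoised image up to a small $L^2$ error $\varepsilon$ nevertheless lies within $C\varepsilon^{1/3}$ of the solution set in $H_0(\mathrm{div})$. For data with an $L^1$ modulus of continuity of order $\sigma<1$ the exponent improves to $(1+\sigma)/(3+\sigma)$, and for data of bounded variation the bound is $C(\varepsilon|\log\varepsilon|)^{1/2}$. None of these exponents can be increased. As consequences, the solution set is locally Hölder continuous in the datum, the solution sets of the penalized pre-dual problems converge to it in the Hausdorff distance, and the minimizers selected by damped variable splitting converge strongly.

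## 1. Introduction

Many solvers for total variation (TV) denoising [15] compute a vector field and obtain the image from its divergence. Let $\Omega=(0,1)^2$, $\alpha>0$ and $f\in L^2(\Omega)$. The minimizer $\bar u$ of $\frac12\|u-f\|_2^2+\alpha|Du|(\Omega)$ equals $\operatorname{div}\bar s+f$, where $\bar s$ is any solution of the pre-dual problem [9, 10]
$$\min\ \mathcal J_d(s):=\tfrac12\|\operatorname{div}s+f\|_2^2\quad\text{over } s\in H_0(\mathrm{div}),\ |s|\le\alpha\text{ a.e.}\tag{1}$$
We denote the solution set of (1) by $S(f)$. The objective depends on $s$ only through its divergence, which leads to the question studied here: *if a feasible field produces almost the right image, must it be close to a solution of (1)?*

The question arises from the work of Hintermüller, Rautenberg and Hahn [10]. They penalize the constraint in (1) and solve the penalized problem by a damped splitting iteration. As the penalty parameter grows, their images converge strongly, but their fields are only shown to converge weakly along a subsequence. Strong convergence is left open in the remark following [10, Lemma 3.1].

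After discretization, $S(f)$ is the intersection of an affine space with a finite product of discs. A qualitative answer then follows from compactness, and a quantitative one from the theory of error bounds, which goes back to Hoffman [11]. For instance, [16] gives a Hölder bound with an exponent of the form $2^{-k}$. The constants depend on the instance, and hence on the mesh.

In function space both arguments fail. Compactness is lost already for $f=0$, since $S(0)$ contains the weakly null sequence of constant norm
$$\frac{\alpha}{2\pi n}\nabla^\perp(\sin\pi nx\,\sin\pi ny),\qquad n\in\mathbb N.\tag{2}$$
Robinson's infinite dimensional error bound [14] would require a solution with $\|\bar s\|_\infty<\alpha$. There is none unless $\bar u$ is constant, because $-\int\bar u\operatorname{div}\bar s=\alpha|D\bar u|(\Omega)$.

The closest results for the TV problem concern the divergence of the dual field. Primal-dual gap estimates control it [2, 3], and its strong convergence is used in [7, 12] to study level sets. We are not aware of an earlier estimate, with or without a rate, for the norm distance of an approximate solution to $S(f)$ in function space.

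In section 2 we prove such an estimate with exponent $1/3$ for every $f\in L^2(\Omega)$, obtain better exponents for more regular data, and show that they are optimal. Section 3 applies the estimate to the splitting method of [10] and answers the question left open there. The proof of the central lemma is given in Appendix A.

**Notation.** We write $\|\cdot\|_p$ for $L^p$ norms and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. The space $H_0(\mathrm{div})$ consists of the $L^2$ fields with divergence in $L^2$ and zero normal trace. Distances, $\operatorname{dist}$, and Hausdorff distances, $\operatorname{haus}$, between fields refer to its graph norm unless indicated otherwise. Further, $B_\ell(x)$ is an open disc, and $a\times b=a_1b_2-a_2b_1$.

Functions on $\Omega$ are extended to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$ by even reflection. Fields in $H_0(\mathrm{div})$ are extended with odd normal and even tangential component, which commutes with the divergence. Conversely, averaging a field in $H(\mathrm{div};\mathbb T)$ over the four reflections gives the extension of an element of $H_0(\mathrm{div})$, and increases no $L^p$ norm.

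## 2. The solution set of the pre-dual problem

### 2.1. An error bound

The residual of $s\in H_0(\mathrm{div})$ is
$$\operatorname{res}_f(s):=\|\operatorname{div}s+f-\bar u\|_2+\|(|s|-\alpha)_+\|_\infty .$$
For feasible $s$ it is the error of the image. For $0\le\sigma\le1$ and $M\ge1$, let $\mathcal D_\sigma(M)$ be the set of $f\in L^2(\Omega)$ with
$$\|(|f|-M)_+\|_{L^2(\Omega)}\le\alpha/4,\qquad \|f(\cdot+z)-f\|_{L^1(\mathbb T)}\le M|z|^\sigma\quad(z\ne0).$$
Every $f\in L^2(\Omega)$ has an $L^2$ neighbourhood contained in some $\mathcal D_0(M)$. Every $f\in C^{0,\sigma}(\bar\Omega)$ lies in some $\mathcal D_\sigma(M)$, and every $f\in BV(\Omega)$ in some $\mathcal D_1(M)$. We set
$$\kappa_\sigma(\varepsilon):=\varepsilon^{\frac{1+\sigma}{3+\sigma}}\quad(\sigma<1),\qquad \kappa_1(\varepsilon):=\big(\varepsilon\log(e+1/\varepsilon)\big)^{1/2}.$$

**Theorem 2.1** *There is $C=C(\alpha,\sigma,M)$ such that*
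$$\operatorname{dist}(s,S(f))\le C\,\kappa_\sigma(\operatorname{res}_f(s))\tag{3}$$
*for all $f\in\mathcal D_\sigma(M)$ and all $s\in H_0(\mathrm{div})$ with $\operatorname{res}_f(s)\le1$.*

No further regularity of $s$ is assumed, so it may oscillate on arbitrarily fine scales. The theorem rests on the following lemma, which bounds the cost of halving a violation of the constraint.

**Lemma 2.1** *Let $0\le\sigma\le1$, $M\ge1$ and $0<\delta\le1/2$. Let $h,\tau$ be fields on $\mathbb T$ with $|h|\le1+\delta$, $|\tau|\le1-\delta$ and $\operatorname{div}h=\operatorname{div}\tau=g$, where*
$$\|(|g|-M)_+\|_{L^2(\mathbb T)}\le1,\qquad\|g(\cdot+z)-g\|_{L^1(\mathbb T)}\le M|z|^\sigma\quad(z\neq0).\tag{4}$$
*Then there is a field $t$ with $|t|\le1$, $\operatorname{div}t=g$ and $\|t-h\|_2\le C(\sigma,M)\,\kappa_\sigma(\delta)$.*

The proof in Appendix A takes for $t$ a regularized projection of $h$ and studies the level curves of the associated Lagrange multiplier. Where these curves are closely spaced, they force $h$ and $\tau$ to be near their normal, and this makes $t-h$ small. The remaining levels have controlled measure, and each contributes $O(\delta)$ to $\|t-h\|_2^2$.

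*Proof of Theorem 2.1.* By scaling we take $\alpha=1$. The left side of (3) is bounded, so it suffices to treat small residuals.

We pass to $\mathbb T$. By averaging over reflections in (1), the extension of $\bar u$ is the TV solution on $\mathbb T$ for the extension of $f$. We use the standard fact that $f\mapsto\bar u$ is nonexpansive in $L^p$ for $1\le p\le\infty$. This is the complete accretivity of the subdifferential of the total variation [1], whose proof is the same on $\mathbb T$.

Comparing $f$ with its truncation at $\pm M$ gives $\|(|\bar u|-M)_+\|_2\le\|(|f|-M)_+\|_2\le1/2$ on $\mathbb T$. Comparing $f$ with its translates gives $\|\bar u(\cdot+z)-\bar u\|_1\le M|z|^\sigma$. Hence $g:=\bar u-f$ satisfies (4) with $2M$ in place of $M$.

Every $F\in L^2(\mathbb T)$ of mean zero is the divergence of a field bounded by $C\|F\|_2$. This is the dual form of the Sobolev inequality [4]. Applying it to $F=g-\operatorname{div}s$, we obtain $h_0$ with
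$$\operatorname{div}h_0=g,\qquad\|h_0-s\|_\infty\le\varepsilon_0,\qquad|h_0|\le1+\varepsilon_0,\qquad\varepsilon_0:=C\operatorname{res}_f(s)\le1 .$$

Fix $\bar s\in S(f)$ and put $\varepsilon_j=2^{-j}\varepsilon_0$. Suppose that $\operatorname{div}h_j=g$ and $|h_j|\le1+\varepsilon_j$. Lemma 2.1 applies to
$$h=\frac{h_j}{1+\varepsilon_{j+1}},\qquad \tau=\frac{\bar s}{1+\varepsilon_{j+1}},\qquad \delta=\frac{\varepsilon_{j+1}}{1+\varepsilon_{j+1}} .$$
After multiplication by $1+\varepsilon_{j+1}$ it yields $h_{j+1}$ with divergence $g$, with $|h_{j+1}|\le1+\varepsilon_{j+1}$, and with $\|h_{j+1}-h_j\|_2\le C\kappa_\sigma(\varepsilon_j)$.

Since $\sum_j\kappa_\sigma(\varepsilon_j)\le C\kappa_\sigma(\varepsilon_0)$, the sequence converges in $L^2$. Its limit, averaged over the reflections, belongs to $S(f)$ and lies within $C\kappa_\sigma(\varepsilon_0)$ of $s$. $\square$

**Corollary 2.1**

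*i. For every $f\in L^2(\Omega)$ there is $c>0$ such that all feasible $s$ satisfy*
$$\mathcal J_d(s)-\min\mathcal J_d\ge c\,\operatorname{dist}_{L^2}(s,S(f))^6 .$$

*ii. If $f,f'\in\mathcal D_\sigma(M)$ and $\|f-f'\|_2\le1$, then*
$$\operatorname{haus}(S(f),S(f'))\le C(\alpha,\sigma,M)\,\kappa_\sigma(\|f-f'\|_2).$$
*In particular, $S$ is locally Hölder continuous on $L^2(\Omega)$ with exponent $1/3$.*

*Proof.* The function $\bar u-f$ is the $L^2$ projection of $-f$ onto the convex set of divergences of feasible fields. Hence $\mathcal J_d(s)-\min\mathcal J_d\ge\frac12\operatorname{res}_f(s)^2$ for feasible $s$, and $\operatorname{res}_f(s)\le\|f-f'\|_2$ for $s\in S(f')$. Both claims now follow from Theorem 2.1. In i, residuals larger than $1$ are covered by $\operatorname{dist}_{L^2}(s,S(f))\le2\alpha$. $\square$

### 2.2. Optimality of the exponents

In the following example, thin channels are separated by lines on which every solution saturates the constraint, and the datum forces a flux along each channel. A very small relaxation of the constraint lets the fluxes of neighbouring channels cancel. We write $C^{0,0}$ for $C^0$.

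**Theorem 2.2** *For each $\sigma\in[0,1]$ there are $f\in C^{0,\sigma}(\bar\Omega)$, numbers $\varepsilon_k\downarrow0$ and fields $s_k\in S(f/(1+\varepsilon_k))$ such that $\bar u=0$, $\operatorname{res}_f(s_k)\le\varepsilon_k\|f\|_2$, and*
$$\varepsilon_k^{-\theta}\operatorname{dist}_{L^1}(s_k,S(f))\to\infty\qquad\text{for every }\theta>\frac{1+\sigma}{3+\sigma}.$$
*Thus none of the exponents in Theorem 2.1 and Corollary 2.1 can be improved.*

*Proof.* Let $\alpha=1$. Choose $A\in C_c^\infty(0,1)$ with $0\le A\le1$ and $A=1$ on $[\frac14,\frac34]$. Choose a smooth $1$-periodic $\zeta\not\equiv0$ with $|\zeta|\le1$ which has mean zero and vanishes near the integers. For $k\ge2$ put $N_k=2^{k^2}$, $Y_k=(\frac14+2^{-k-1},\frac14+2^{-k})$ and
$$\psi_k(y)=k^{-1}N_k^{-(1+\sigma)/2}\zeta(N_ky)\,1_{Y_k}(y),\qquad\Psi_k(y)=\int_0^y\psi_k,\qquad\psi=\sum_k\psi_k .$$
Both $\psi_k$ and $\Psi_k$ are smooth and supported in $Y_k$, and $|\Psi_k|\le N_k^{-(3+\sigma)/2}$. Define
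$$\bar s(x,y)=\big(A(x)\psi(y),\ A(y)-\psi(y)^2\big),\qquad f=-\operatorname{div}\bar s .$$
The $C^{0,\sigma}$ norms of $\psi_k$ and $(\psi_k^2)'$ are $O(1/k)$, and the $Y_k$ are disjoint. Hence $f\in C^{0,\sigma}(\bar\Omega)$. Since $\psi^2+(1-\psi^2)^2\le1$, the field $\bar s$ is feasible. Therefore $\bar u=0$ and $\bar s\in S(f)$.

With $\varepsilon_k=\|A'\|_\infty N_k^{-(3+\sigma)/2}$, let
$$s_k=\frac{\bar s+\big(-A(x)\psi_k(y),\ A'(x)\Psi_k(y)\big)}{1+\varepsilon_k}.$$
The first component of $s_k$ vanishes for $y\in Y_k$. It follows that $s_k$ is feasible. Moreover $\operatorname{div}s_k=-f/(1+\varepsilon_k)$, so only the lower bound remains to be shown.

Let $s=(s^1,s^2)\in S(f)$. Then $s-\bar s=(\partial_y\chi,-\partial_x\chi)$ for a Lipschitz function $\chi$ vanishing on $\partial\Omega$. Since $s^2\le1$, the function
$$x\mapsto\chi(x,y)+x\,(1-A(y)+\psi(y)^2)$$
is nondecreasing for almost every $y$, and by continuity for every $y$. If $y\in[\frac14,\frac34]$ and $\psi(y)=0$, then $\chi(\cdot,y)$ is nondecreasing and vanishes at both ends, so it is zero.

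Consequently $\int s^1\,\mathrm dy=A(x)\int\psi_k\,\mathrm dy$ on each component of $\{\psi_k\ne0\}$, for almost every $x$. Summing over the components gives
$$\|s-s_k\|_1\ge\|A\|_1\|\psi_k\|_1=c\,k^{-1}2^{-k}N_k^{-(1+\sigma)/2}.$$
The claim follows because $k2^k$ grows more slowly than any positive power of $N_k$. $\square$

## 3. Consequences for the variable splitting method

Let $P$ be the pointwise projection onto the closed disc of radius $\alpha$. After elimination of the splitting variable, the penalized problem of [10] reads
$$\min\ \mathcal G_q(s):=\tfrac12\|\operatorname{div}s+f\|_2^2+\tfrac q2\|s-Ps\|_2^2\quad\text{over }s\in H_0(\mathrm{div}).\tag{5}$$
Its solution set $S_q$ is closed, convex and nonempty [10, Lemma 3.1]. For a damping parameter $\eta\in(0,1)$, Algorithm 2 of [10] is a contraction [10, Theorem 3.1]. Its limit $s_{q,\eta}$ is the unique solution of
$$\langle\operatorname{div}s+f,\operatorname{div}\varphi\rangle+q\langle s-\eta Ps,\varphi\rangle=0\qquad\text{for all }\varphi\in H_0(\mathrm{div}).\tag{6}$$
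For $\eta=1$, equation (6) characterizes $S_q$.

Arbitrary elements of $S_q$ need not have a strongly convergent subsequence as $q\to\infty$, since for $f=0$ the fields (2) belong to every $S_q$. However, the sets converge, and so do the elements that the algorithm selects. Let $s_q^\circ$ and $s^\circ$ be the elements of least $L^2$ norm in $S_q$ and $S(f)$, and put
$$k_q:=\inf_{\varphi\in H^1(\Omega)}\big(\|f-\varphi\|_2^2+q^{-1}\|\nabla\varphi\|_2^2\big)^{1/2}.$$
By density, $k_q\to0$ as $q\to\infty$.

**Theorem 3.1** *Let $f\in L^2(\Omega)$. With a constant $C$ depending on $f$ and $\alpha$, the following holds.*

*i. For all large $q$, $\operatorname{haus}(S_q,S(f))\le Ck_q^{1/3}$.*

*ii. For every $q>0$, $s_{q,\eta}\to s_q^\circ$ strongly in $H_0(\mathrm{div})$ as $\eta\uparrow1$.*

*iii. For all large $q$, $\|s_q^\circ-s^\circ\|_{H_0(\mathrm{div})}\le Ck_q^{1/6}$.*

*Proof.* We begin with i, and assume $q\ge1$. Let $s\in S_q$, $t=Ps$ and $u=\operatorname{div}s+f$. The pair $(s,t)$ minimizes $\frac12\|\operatorname{div}s+f\|_2^2+\frac q2\|s-t\|_2^2$ subject to $|t|\le\alpha$. By strict convexity of the squared norm, $u$ and $s-t$ do not depend on the choice of $s$. By (6), $u\in H^1$ and $\nabla u=q(s-t)$. Thus $t\cdot\nabla u=\alpha|\nabla u|$, and
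$$u-q^{-1}\Delta u-\operatorname{div}t=f\quad\text{on }\mathbb T .$$

Test this equation with minus the discrete Laplacian of $u$. The term containing $t$ is nonnegative by monotonicity. We obtain $u\in H^2(\mathbb T)$ and the classical estimate (cf. [5])
$$\|\nabla u\|_2^2+q^{-1}\|\Delta u\|_2^2\le-\langle f,\Delta u\rangle .$$
Writing $f=(f-\varphi)+\varphi$, integrating by parts and using the Cauchy–Schwarz inequality, we find on $\Omega$
$$q^{-1}\|\nabla u\|_2^2+q^{-2}\|\Delta u\|_2^2\le k_q^2 .\tag{7}$$

Hence $q^{-1}\nabla u$ lies in $H_0(\mathrm{div})$, with norm at most $k_q$, and $t$ is feasible for (1). Its divergence is $g_q:=u-f-q^{-1}\Delta u$. Replacing $t$ by another feasible field with this divergence, while keeping $s-t$ fixed, does not change the objective. Therefore, with $g=\bar u-f$,
$$S_q=q^{-1}\nabla u+S(-g_q),\qquad S(f)=S(-g).$$

For $\bar s\in S(f)$ we have $\langle u,g_q-g\rangle=-\int(\alpha|\nabla u|-\bar s\cdot\nabla u)\le0$. Optimality of $\bar s$ gives $\langle\bar u,g_q-g\rangle\ge0$. Since $g_q-g=u-\bar u-q^{-1}\Delta u$, it follows that
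$$\|g_q-g\|_2^2\le-q^{-1}\langle\Delta u,g_q-g\rangle .$$
Thus $\|g_q-g\|_2\le k_q$ by (7), and Corollary 2.1(ii) proves i.

For ii, put $N=I-P$ and $s=s_{q,\eta}$. Subtract the equations (6) for $s$ and $s_q^\circ$, and test with their difference. As $N$ is firmly nonexpansive and $\langle Ps,s\rangle\ge0$,
$$\|\operatorname{div}(s-s_q^\circ)\|_2^2+q\|Ns-Ns_q^\circ\|_2^2\le q(1-\eta)\langle Ps,s_q^\circ-s\rangle\le q(1-\eta)\alpha\|s_q^\circ\|_1 .$$
So $\operatorname{div}s\to\operatorname{div}s_q^\circ$ and $Ns\to Ns_q^\circ$ as $\eta\uparrow1$. In particular $s$ stays bounded, and its weak cluster points lie in $S_q$. This gives $\liminf\langle s_q^\circ,s-s_q^\circ\rangle\ge0$.

The last display also shows that $\langle Ps,s-s_q^\circ\rangle\le0$. Moreover $\langle Ns_q^\circ,s-s_q^\circ\rangle\to0$ by (6) for $s_q^\circ$. Hence $\limsup\langle s,s-s_q^\circ\rangle\le0$, and subtraction yields $\|s-s_q^\circ\|_2\to0$.

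For iii, use i to choose $a\in S(f)$ and $a'\in S_q$ within $Ck_q^{1/3}$ of $s_q^\circ$ and $s^\circ$, respectively. The variational inequalities for the elements of least norm give
$$\|s_q^\circ-s^\circ\|_2^2\le\langle s_q^\circ,a'-s^\circ\rangle+\langle s^\circ,a-s_q^\circ\rangle\le Ck_q^{1/3}.$$
The divergences are controlled by i, since $\operatorname{div}a=\operatorname{div}s^\circ$. $\square$

## 4. Conclusion

On the square, the pre-dual TV problem satisfies a Hölder error bound in function space without any constraint qualification. The optimal exponent is $1/3$ for $L^2$ data and increases towards $1/2$ with the regularity of the datum. The fields computed by the damped splitting method converge strongly to the pre-dual solution of least norm when first $\eta\uparrow1$ and then $q\to\infty$.

We do not know whether the logarithm in $\kappa_1$ is necessary, and the rates in Theorem 3.1 are not claimed to be optimal. The proof uses reflection and the fact that level sets are curves. General domains and higher dimensions are not covered.

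## Appendix A. Proof of Lemma 2.1

The proof adapts three known devices. Short level curves are removed as in the grain filters of [6]. They are controlled by the isoperimetric inequality and the smallness of $g$ on small sets, as in [7]. Step 3 is a doubling of variables in the spirit of [13].

Integrals are over $\mathbb T$ unless stated otherwise. Constants $C$ depend only on $\sigma$ and $M$. In particular, they do not depend on $\delta$ or on the parameters $\mu,\ell,K$ below. Mollification preserves the hypotheses, and the conclusion passes to weak limits. We may therefore assume that $h$, $\tau$ and $g$ are smooth.

*Step 1: A regularized projection.* Let $\rho$ be a smooth convex function on $[0,\infty)$ which agrees with $\max(1,\cdot)$ outside $(1-\delta/2,1+\delta/2)$. Then $\rho\ge\max(1,\cdot)$, and $p/\rho(p)$ is nondecreasing in $p$. Hence $\Pi(\xi)=\xi/\rho(|\xi|)$ is the gradient of a smooth convex function with bounded Hessian.

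For $0<\mu\le\delta^2$, the uniformly elliptic equation
$$\operatorname{div}(t+\mu\nabla w)=g,\qquad t:=\Pi(h+\nabla w),\tag{A.1}$$
has a solution $w\in H^1(\mathbb T)$ by convex minimization. It is smooth by the De Giorgi–Nash and Schauder theorems [8]. Put
$$d=t-h,\qquad r=\rho(|h+\nabla w|)-1\ge0,\qquad p=|\nabla w| .$$
Then
$$\nabla w=d+rt,\qquad|t|\le1,\qquad|d|\le3,\qquad|t|\ge1-\delta/2\ \text{ where }r>0 .$$
Since $1-\delta/2\ge3/4$, it follows that
$$p\le r+|d|,\qquad r\le2p+4,\qquad\tfrac34p\le t\cdot\nabla w+6 .\tag{A.2}$$

For $a\in\{h,\tau\}$ let $Z_a(x,y)=t(x)\cdot(t(x)-a(y))+2\delta$. If $r(x)>0$, then $|a(y)|^2-|t(x)|^2\le4\delta$ and $|t(x)|-|\tau(x)|\ge\delta/2$. At such points, therefore,
$$Z_a(x,y)\ge\tfrac12|t(x)-a(y)|^2,\qquad t(x)\cdot(t(x)-\tau(x))\ge\delta/4 .\tag{A.3}$$

Call a measurable $\vartheta:\mathbb T\to[0,1]$ *admissible* if $\vartheta\nabla w$ is the gradient of a Lipschitz function on $\mathbb T$. Since $t-a+\mu\nabla w$ is divergence free, every admissible $\vartheta$ satisfies
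$$\int\vartheta\,(t-a)\cdot(d+rt)+\mu\int\vartheta p^2=0 .$$
Take $a=h$ and $a=\tau$, and note that $d\cdot(\tau-t)\le d\cdot(\tau-h)$. This gives
$$\int\vartheta\big(|d|^2+rZ_h(x,x)\big)\le2\delta\int\vartheta r,\qquad \int\vartheta r\,t\cdot(t-\tau)+\mu\int\vartheta p^2\le\int\vartheta|d||h-\tau| .$$
With (A.2) and (A.3) we conclude that
$$\int\vartheta|d|^2\le C\delta\Big(1+\int\vartheta p\Big),\tag{A.4}$$
$$\int\vartheta\big(|d|^2+rZ_h(x,x)+rZ_\tau(x,x)\big)\le C\int\vartheta|d||h-\tau| .\tag{A.5}$$

The choice $\vartheta=1$ also gives $\|\mu\nabla w\|_2\le C\sqrt\mu$. Every weak cluster point of $t$ as $\mu\to0$ thus has divergence $g$ and length at most $1$. It suffices to prove $\|d\|_2\le C\kappa_\sigma(\delta)$.

*Step 2: Removal of short level curves.* Put $\ell_0=1/(8M)$. By Sard's theorem, the regular values of $w$ form an open set of full measure. Each regular level consists of finitely many smooth closed curves, which vary smoothly with the level. Let $V$ be the union of all such curves of length greater than $\ell_0$. This set is open.

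A level curve of length $L\le\ell_0$ bounds a topological disc $E$ with $|E|\le L^2/4\pi$. By (4),
$$\int_E|g|\le M|E|+|E|^{1/2}\le L/2 .$$
Along $\partial E$, the vector $\nabla w/p$ is either the inner or the outer normal throughout. Hence (A.1) and (A.2) give $\frac34L\le\frac12L+6\int_{\partial E}p^{-1}$. By the coarea formula, $\int_{V^c}p\le24|\mathbb T|$.

A smooth divergence free field has zero flux through each of these short curves. By the coarea formula again, $1_{V^c}\nabla w$ is orthogonal to all such fields, and is therefore a gradient. Thus $1_{V^c}$ is admissible, and there is a Lipschitz function $v$ on $\mathbb T$ with
$$\nabla v=1_V\nabla w .$$
By the chain rule, $1_V\theta(v)$ is admissible for every Borel function $\theta:\mathbb R\to[0,1]$. We need three properties of $v$.

**(a)** *For every Borel set $J\subset\mathbb R$ of finite measure,*
$$\int_{V^c\cup\{v\in J\}}|d|^2\le C\delta(1+|J|).$$
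Let $\varphi=\int_0^v1_J$, so that $|\varphi|\le|J|$. Testing (A.1) with $\varphi$ and using (A.2) gives $\int_{V\cap\{v\in J\}}p\le C(1+|J|)$. Now apply (A.4) to $1_V1_J(v)$ and to $1_{V^c}$.

**(b)** *Let $\gamma=1+1_Vr$. For $\delta\le\ell\le\ell_0$, every $x$ and every bounded interval $J$,*
$$\int_{B_{4\ell}(x)\cap\{v\in J\}}\gamma\le C(\ell^2+\ell|J|).$$
Test (A.1) with $\zeta\varphi$, where $\zeta$ is a standard cutoff between $B_{4\ell}(x)$ and $B_{5\ell}(x)$. Since $\sqrt\mu\le\ell$,
$$\int_{V\cap\{v\in J\}}\zeta\,t\cdot\nabla w\le|J|\big(\|\nabla\zeta\|_1+\|\nabla\zeta\|_2\|\mu\nabla w\|_2+\|\zeta\|_2\|g\|_2\big)\le C\ell|J| .$$
The claim follows from (A.2). Note also that $|\nabla v|\le3\gamma$.

**(c)** *For every disc $B$ and almost every $\lambda\in v(B)$, the set $\{v=\lambda\}\cap V$ contains a smooth closed curve of length greater than $\ell_0$ which meets $B$.*

If $\lambda$ is interior to the interval $v(B)$, then $\{v=\lambda\}$ separates two open subsets of $B$, and so has positive length in $B$. For almost every $\lambda$, its part outside $V$ has zero length by the coarea formula. It therefore contains a point of $V\cap B$. As $v-w$ is locally constant in $V$, it contains the whole level curve of $w$ through that point.

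*Step 3: An estimate away from the flat levels.* Fix $K\ge1$. For $\delta\le\ell\le\ell_0$ put $b=K\ell$, and define the set of flat levels by
$$I_\ell=\{v(x):\ |v-v(x)|\le K\ell\text{ on }B_\ell(x)\}.$$
Let $\theta(\lambda)=\min(1,\operatorname{dist}(\lambda,I_\ell)/b)$, with $\theta=1$ if $I_\ell$ is empty. Put $\tilde v=\int_0^v\theta$ and $\vartheta=1_V\theta(v)$, so that $\nabla\tilde v=\vartheta\nabla w$. Regarding all functions as periodic on $\mathbb R^2$, define
$$W(x,y)=\ell^{-2}\exp\big(-|x-y|/\ell-|\tilde v(x)-\tilde v(y)|/b\big).$$
In multiple integrals, one variable runs over a period cell and the others over $\mathbb R^2$. By periodicity it does not matter which. Note that $\int W(x,y)\,\mathrm dy\le2\pi$.

With sums over $a\in\{h,\tau\}$, let
$$G=\sum_a\iint W(x,y)\,\vartheta(x)r(x)\,|t(x)-a(y)|^2,\qquad E_\ell=\ell^{(1+\sigma)/2}+\|d\|_2/K .$$
We claim that
$$G\le CKE_\ell^2,\qquad\int\vartheta|d|^2\le C\|d\|_2E_\ell .\tag{A.6}$$
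To prove this, we compare $G$ in both directions with the function $0\le Q\le C$ given by
$$Q(x)^2=|h(x)-\tau(x)|^2+\sum_a\int W(x,y)|a(x)-a(y)|^2\,\mathrm dy .$$

Let $\phi(\lambda)=\int_0^\lambda e^{-|\xi|/b}\,\mathrm d\xi$, so that $|\phi|\le b$. Integration by parts and (4) give
$$\int\big(a(x)-a(x+z)\big)\cdot\nabla_x\big[\phi(\tilde v(x)-\tilde v(x+z))\big]\,\mathrm dx\le bM|z|^\sigma .$$
Multiply by $\ell^{-2}e^{-|z|/\ell}$, integrate over $z$, and use the symmetry of $W$. The result is
$$\iint W(x,y)\,(a(x)-a(y))\cdot\nabla\tilde v(x)\le Cb\ell^\sigma .$$
Here $\nabla\tilde v=\vartheta(d+rt)$ and $t(x)\cdot(a(x)-a(y))=Z_a(x,y)-Z_a(x,x)$. Thus (A.3), (A.5) and the Cauchy–Schwarz inequality yield
$$G\le C\big(b\ell^\sigma+\|d\|_2\|\vartheta Q\|_2\big).\tag{A.7}$$

For the other direction, let $\vartheta(x)>0$. Then $v(x)\notin I_\ell$, so $v(B_\ell(x))$ contains an interval of length $b$ with endpoint $v(x)$. By (c), almost every level in this interval has length at least $\ell$ inside $B_{2\ell}(x)$. Define
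$$N(x)=\{x'\in B_{2\ell}(x):\ |v(x')-v(x)|\le\vartheta(x)b\}.$$
As $\theta$ has Lipschitz constant at most $1/b$, we have $\vartheta\le2\vartheta(x)$ on $N(x)$. For the same reason, the coarea formula gives $\int_{N(x)}\vartheta p\ge\frac12\ell b\,\vartheta(x)^2$. With $p\le r+|d|$ we obtain
$$\tfrac12K\vartheta(x)^2\le\ell^{-2}\int_{N(x)}\vartheta r+2\vartheta(x)\,\ell^{-2}\int_{B_{2\ell}(x)}|d| .\tag{A.8}$$

For $x'\in N(x)$ we have $W(x',y)\ge e^{-3}W(x,y)$ and $W(x',x)\ge e^{-3}\ell^{-2}$. Inserting $t(x')$ into each difference in $Q$ shows that
$$Q(x)^2\le C\sum_a\Big(|t(x')-a(x)|^2+\int W(x',y)|t(x')-a(y)|^2\,\mathrm dy\Big).$$
Multiply (A.8) by $Q(x)^2$ and integrate over $x$. By the last display, the first term on the right contributes at most $CG$. Since $Q\le C$, the second contributes at most $C\|d\|_2\|\vartheta Q\|_2$. Together with (A.7) this gives
$$K\|\vartheta Q\|_2^2\le C\big(K\ell^{1+\sigma}+\|d\|_2\|\vartheta Q\|_2\big).$$
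Hence $\|\vartheta Q\|_2\le CE_\ell$, and (A.6) follows from (A.7) and (A.5).

*Step 4: The measure of the flat levels.* Let $J_\ell=\{\lambda:\operatorname{dist}(\lambda,I_\ell)<4K\ell\}$, where $I_\ell$ is defined as above for every $\ell>0$. We show that, for $\delta\le\ell\le\ell_0$,
$$|J_{\ell/2}|\le|J_\ell|+C\big(K\ell^{(\sigma-1)/2}+\|d\|_2/\ell\big).\tag{A.9}$$

Choose a maximal $b$-separated family $\lambda_1,\dots,\lambda_n$ among the levels of $I_{\ell/2}$ at distance at least $2b$ from $I_\ell$. Then $|J_{\ell/2}|\le|J_\ell|+6nb$, and it remains to bound $nb$. The sets $\Sigma_i=\{|v-\lambda_i|<b\}$ cover each point at most twice, and $\vartheta=1_V$ on them.

Let $\chi$ be piecewise linear, equal to $1$ on $[-\frac12,\frac12]$, zero outside $(-1,1)$, and affine in between. Define the $C^1$ functions
$$m_i(x)=\ell^{-2}\int_{B_{2\ell}(x)}\chi\big((v(y)-\lambda_i)/b\big)\,\mathrm dy\ \le4\pi .$$
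Since $\lambda_i\in I_{\ell/2}$, there is $x_i$ with $v(x_i)=\lambda_i$ and $|v-\lambda_i|\le b/2$ on $B_{\ell/2}(x_i)$. Thus $m_i\ge\pi/4$ on $B_\ell(x_i)$.

Since $\lambda_i\notin I_\ell$, the set $v(B_\ell(x_i))$ contains an interval of length $b$ with endpoint $\lambda_i$. For almost every level in it, (c) provides a closed curve $\Gamma$ of length greater than $\ell_0$ which meets $B_\ell(x_i)$. Along this curve,
$$\frac{\pi^2}{16}\le\max_\Gamma m_i^2\le\int_\Gamma\Big(\frac{m_i^2}{\ell_0}+2m_i\frac{|\nabla v\times\nabla m_i|}{|\nabla v|}\Big).$$
Integrating over the levels and summing over $i$, we get
$$nb\le C\sum_i\int_{\Sigma_i}m_i|\nabla v|+C\sum_i\int_{\Sigma_i}m_i|\nabla v\times\nabla m_i| .\tag{A.10}$$

Let $\mathcal P_i$ be the set of pairs $(x,y)\in\Sigma_i\times\Sigma_i$ with $|x-y|<4\ell$. Property (b) gives
$$\int_{\Sigma_i\cap B_{4\ell}(y)}\gamma\le Cb\ell,\qquad\text{and hence}\qquad\ell^{-2}\sum_i\iint_{\mathcal P_i}\gamma(x)\le CK .\tag{A.11}$$
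In particular, the first sum in (A.10) is at most $CK$.

For the second sum, the definition of $m_i$ gives
$$m_i(x)|\nabla v(x)\times\nabla m_i(x)|\le\frac{C}{b\ell^4}\iint_{x',y\in\Sigma_i\cap B_{2\ell}(x)}|\nabla v(x)\times\nabla v(x')|\,\mathrm dx'\,\mathrm dy .$$
Put $\beta(x,y)=1_V(x)\big(|d(x)|+r(x)|t(x)-h(y)|\big)$. The vector $\nabla v(x)$ differs from $1_V(x)r(x)h(y)$ by at most $\beta(x,y)$, and likewise at $x'$. The two comparison vectors are parallel, so
$$|\nabla v(x)\times\nabla v(x')|\le C\big(\beta(x,y)\gamma(x')+\beta(x',y)\gamma(x)\big).$$
The points $x,x',y$ have mutual distances below $4\ell$. In each term we integrate out the variable of $\gamma$ by (A.11). The second sum in (A.10) is then at most
$$C\ell^{-3}\sum_i\iint_{\mathcal P_i}\beta .$$

On $\mathcal P_i$ we have $W\ge e^{-6}\ell^{-2}$ and $\vartheta=1_V$. The Cauchy–Schwarz inequality, (A.11) and (A.6) give
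$$\ell^{-2}\sum_i\iint_{\mathcal P_i}\beta\le C\big(\|d\|_2+K^{1/2}G^{1/2}\big)\le CKE_\ell .$$
Hence $nb\le CK(1+E_\ell/\ell)$, which proves (A.9).

*Step 5: Choice of the parameters.* Levels of $I_{\ell_0}$ that are more than $2K\ell_0$ apart belong to disjoint discs of radius $\ell_0$. Therefore $|J_{\ell_0}|\le CK$. For $\ell=2^{-j}\ell_0\ge\delta$, summation of (A.9) gives
$$|J_\ell|\le C\big(K\Lambda(\ell)+\|d\|_2/\ell\big),$$
where $\Lambda(\ell)=\ell^{(\sigma-1)/2}$ for $\sigma<1$ and $\Lambda(\ell)=\log(1/\ell)$ for $\sigma=1$.

Outside $V^c\cup\{v\in J_\ell\}$ we have $\vartheta=1$. Combining (a) with (A.6), we find
$$\|d\|_2^2\le C\delta\big(K\Lambda(\ell)+\|d\|_2/\ell\big)+C\|d\|_2\big(\ell^{(1+\sigma)/2}+\|d\|_2/K\big).$$
Now fix $K=K(\sigma,M)$ so large that the last term can be absorbed. Young's inequality yields
$$\|d\|_2^2\le C\big(\delta\Lambda(\ell)+\delta^2/\ell^2+\ell^{1+\sigma}\big).$$

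If $\delta^{2/(3+\sigma)}>\ell_0$, the desired bound follows from $|d|\le3$. Otherwise choose $j$ with $\delta^{2/(3+\sigma)}\le\ell<2\delta^{2/(3+\sigma)}$. Then $\ell\ge\delta$, and $\|d\|_2\le C\kappa_\sigma(\delta)$. $\square$
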